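\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\I}{\mathcal I}
\newcommand{\Oh}{\mathcal O}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\id}{\mathrm{id}}
\newcommand{\DC}{\mathrm{DC}}
\DeclareMathOperator{\osc}{osc}

\title{The Sharp Order of Nonsmooth Averaging without Transversality,
with an Application to Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy of averaging for periodic systems $\dot x=\e f(x,t,\e)$ whose right-hand side is a difference of convex functions of $x$. This class contains the continuous piecewise smooth fields. We show that a derivative-free averaged system approximates every solution to $\Oh(\e^2)$ for $t=\Oh(1/\e)$, and to $\Oh(\e^3)$ when the first-order average vanishes. No condition is placed on how trajectories meet the nonsmooth set. This improves a theorem of Abdelfattah, Eisa and Stechlinski, which gives an $\Oh(\e^2)$ bound between two averaged systems and assumes both a vanishing average and transversality. We also prove that their lexicographic Lie bracket system approximates the true solutions with the sharp error $\e^{1+1/p}$ in $L^p$ of the initial condition. If the derivatives of $f$ up to order $k$ are differences of convex functions, we obtain the error $\Oh(\e^{k+2})$. For every $k\ge0$, a piecewise smooth planar example shows that no autonomous system and no periodic change of variables can do better. As an application, scalar extremum seeking laws with semiconvex objectives and dither frequency $\omega$ are approximated to $\Oh(1/\omega)$.
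\end{abstract}

\section{Introduction}

\subsection{Averaging with and without smoothness}
We study systems in the averaging canonical form
\begin{equation}\label{eq:sys}
\dot x=\e f(x,t,\e),\qquad x\in\R^n,
\end{equation}
where $f$ is $T$-periodic in $t$. Averaging of order $N$ provides an autonomous system for a variable $z$ and a periodic near-identity transformation $U$ such that $x(t)=U(z(t),t)+\Oh(\e^N)$ for $t=\Oh(1/\e)$. To our knowledge, the classical proofs \cite{Perko,ESD,SVM} use at least a Lipschitz derivative of order $N-1$. A single absolute value in $f$ therefore confines them to first order. For analytic systems the error can be made exponentially small \cite{Nei}; see \cite{GV} for recent results on smooth and analytic near-identity maps. Higher-order methods for nondifferentiable fields are developed in \cite{LNT,NS}, where the aim is the existence of periodic solutions. The related loss of order of numerical integrators at kinks is treated in \cite{GHRS}.

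The closest earlier work is that of Abdelfattah, Eisa and Stechlinski \cite{AES}. For continuous piecewise smooth $f$, they use a lexicographic Lie bracket (L-Lie bracket) to define a second-order averaged system
\begin{equation}\label{eq:LL}
\dot\zeta=\e g_1(\zeta)+\tfrac{\e^2}{2}g_2(\zeta),
\end{equation}
in which $g_2$ may be discontinuous. Their main estimate \cite[Theorem 4.16]{AES} states that adding an $\Oh(\e^3)$ remainder to \eqref{eq:LL} changes the solution by $\Oh(\e^2)$ for $t=\Oh(1/\e)$. It assumes that $g_1\equiv0$, their (A5), and that $g_2$ is transversal to its discontinuity surfaces, their (A6). Their bound on the distance to the solution of \eqref{eq:sys} is $\Oh(\e)$ \cite[Theorem 4.11]{AES}.

\subsection{Extremum seeking with nonsmooth objectives}
Control-affine extremum seeking control (ESC) laws take the form \eqref{eq:sys} with $g_1\equiv0$ after a change of time. Smooth laws are analyzed by Lie bracket approximation \cite{DSEJ}, and hybrid ones by second-order averaging \cite{AP}. Locally Lipschitz objectives have been handled with random directions \cite{Sut} and with quasiperiodic dithers \cite{Wil}. In \cite{AES}, system \eqref{eq:LL} is computed for three scalar laws and is found to be a generalized gradient flow.

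\subsection{Motivation and contributions}
\textbf{Motivation 1. A second-order bound for the true solution.}
In smooth averaging, the transformed solution satisfies \eqref{eq:LL} up to an $\Oh(\e^3)$ remainder. This fails near a kink, because the oscillation visits both sides of it. In Section~\ref{sec:ex}, all the hypotheses of \cite[Theorem 4.16]{AES} hold and \eqref{eq:LL} misses the true solution by an amount of order $\e$.

\medskip\noindent
\textbf{Motivation 2. Removing the dynamical hypotheses.}
Assumption (A5) excludes systems with a first-order drift. Assumption (A6) is a crossing hypothesis, whereas an ESC trajectory is meant to settle at a minimizer, which is often a kink.

\medskip\noindent
\textbf{Motivation 3. The limit of the method.}
One would like to know whether a better generalized derivative could give third-order averaging for piecewise smooth fields, or second-order averaging for all lexicographically smooth (L-smooth) fields.

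\medskip\noindent
\textbf{Contributions.} We obtain the following results.
\begin{itemize}
\item Theorem~\ref{thm:main}, the main result, gives an averaged system $\dot z=\e G(z)$ and a transformation $U$ with
\[
\|x(t)-U(z(t),t)\|\le 3KT^2\e^2\,\|G(z(0))\|\,e^{2\e Kt}\qquad(t\ge0),
\]
where $K$ is an explicit constant of $f$. Neither (A5) nor (A6) is assumed. Under (A5) we have $G=\Oh(\e)$, so the error is $\Oh(\e^3)$ for $t=\Oh(1/\e)$.
\item Theorem~\ref{thm:LL} shows, again without (A5) and (A6), that \eqref{eq:LL} is second-order accurate in the mean over initial conditions, and gives its sharp error in every $L^p$.
\item Theorem~\ref{thm:high} gives averaging of order $k+2$ for a class that contains the piecewise smooth $C^k$ fields. This is one order more than the classical theory provides. Corollary~\ref{cor:sharp} shows that this order is optimal, and answers both questions in Motivation 3 negatively.
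\item Theorem~\ref{thm:esc} gives the error $\Oh(1/\omega)$ for the ESC laws of \cite{AES} with semiconvex objectives, on the longer time scale $1/\e^2$.
\end{itemize}
The averaged equations we use are classical, and their sources are given where they appear. What is new is their error analysis for nonsmooth fields and the matching lower bounds.

\section{Preliminaries}

\subsection{Delta-convex maps}
\begin{definition}
A map on $\R^n$ belongs to $\DC(L)$ if each of its components is the difference of two convex $L$-Lipschitz functions.
\end{definition}

Maps that are locally differences of convex functions (locally delta-convex maps) include $C^2$ maps, norms, maxima and minima. They are closed under composition, and on $\R^n$ they are globally differences of convex functions \cite{Har}. If such a map has compact support, its convex parts can be made Lipschitz by changing them outside a ball, so it belongs to some $\DC(L)$. Piecewise smooth maps are covered by the following form of the mixing lemma of Vesel\'y and Zaj\'i\v cek \cite{VZ89}.

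\begin{proposition}\label{prop:mix}
Let $\phi$ be continuous on $\R^n$, with $\phi(x)\in\{\phi_1(x),\dots,\phi_q(x)\}$ for all $x$. Suppose that the $\phi_i$ are $C^2$ and supported in the ball of radius $R$ about the origin. Then $\phi\in\DC(L)$, where $L$ depends only on $n,q,R$ and a bound for the $C^2$ norms of the $\phi_i$. If also $\phi\in C^k$ and $\phi_i\in C^{k+2}$, the same holds for $D^j\phi$, $j\le k$, with $C^{k+2}$ norms.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Periodic primitives and Filippov solutions}
For a bounded measurable $T$-periodic function $h$, put
\[
\av h=\frac1T\int_0^Th(t)\,dt,\qquad
(\I h)(t)=\int_0^T\Big(\frac12-\frac\sigma T\Big)h(t-\sigma)\,d\sigma .
\]
Then $\I h$ is the primitive of $h-\av h$ with zero mean. The kernel has $L^1$ norm $T/4$ and supremum norm $1/2$, so
\begin{equation}\label{eq:I}
\|\I h\|_\infty\le\frac T4\|h\|_\infty,\qquad
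\|\I h\|_\infty\le\frac12\int_0^T\|h(t)\|\,dt .
\end{equation}
Both operators act on the periodic variable, with all other variables frozen.

For a bounded measurable $F:\R^n\to\R^n$, a Filippov solution of $\dot z=F(z)$ is an absolutely continuous curve with
\[
\dot z(t)\in\bigcap_{\delta>0}\ \bigcap_{|Z|=0}\overline{\mathrm{co}}\,F\big(B_\delta(z(t))\setminus Z\big)\quad\text{for a.e. }t.
\]
Changing $F$ on a null set does not change these solutions. We use one standard fact \cite[\S\S7--8]{Fil}. If $F_\nu$ are mollifications of $F$ with radii tending to zero, and $\dot z_\nu=F_\nu(z_\nu)$ with $z_\nu(0)$ bounded, then a subsequence of $z_\nu$ converges locally uniformly to a Filippov solution.

\section{Nonsmooth analysis: second differences of delta-convex maps}
A smooth curve may cross a kink infinitely often or run along it. Nevertheless, a delta-convex map has a derivative of bounded variation along the curve; see \cite{VZ08}. We use a discrete form of this fact that behaves well under iteration.

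\begin{definition}
For a finite sequence $a=(a_0,\dots,a_N)$ of vectors, $N\ge1$, let
\[
[a]=\|a_1-a_0\|+\sum_{j=1}^{N-1}\|\Delta^2a_j\|,\qquad \Delta^2a_j=a_{j+1}-2a_j+a_{j-1}.
\]
For a map $\phi$, let $|\phi|_*\in[0,\infty]$ be the least constant such that $[\phi(a)]\le|\phi|_*[a]$ for all $a$.
\end{definition}

The seminorm $|\cdot|_*$ dominates the Lipschitz constant and is lower semicontinuous under pointwise convergence. The definition also gives
\begin{equation}\label{eq:rules}
|\id|_*=1,\qquad |\phi\circ\psi|_*\le|\phi|_*|\psi|_*,\qquad
\Big|\int\rho(\sigma)\phi_\sigma\,d\sigma\Big|_*\le\|\rho\|_{L^1}\sup_\sigma|\phi_\sigma|_* .
\end{equation}

\begin{lemma}\label{lem:convex}
If $c:\R^n\to\R$ is convex and $L$-Lipschitz, then $|c|_*\le3L$. Hence $|\phi|_*\le6mL$ for every $\R^m$-valued $\phi\in\DC(L)$.
\end{lemma}
\begin{proof}
Let $c_j=c(a_j)$. By convexity,
\[
\Delta^2c_j\ge2\Big(c\big(\tfrac{a_{j+1}+a_{j-1}}2\big)-c(a_j)\Big)\ge-L\|\Delta^2a_j\|.
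\]
Thus $|\Delta^2c_j|\le\Delta^2c_j+2L\|\Delta^2a_j\|$. Since $\|a_N-a_{N-1}\|\le[a]$, telescoping gives
\[
\sum_j\Delta^2c_j=(c_N-c_{N-1})-(c_1-c_0)\le L[a]+L\|a_1-a_0\|.
\]
Adding $|c_1-c_0|\le L\|a_1-a_0\|$, we get $[c(a)]\le3L[a]$.
\end{proof}

For $\phi\in C^r$, let $\|\phi\|_r=\sum_{j=0}^r\big(\|D^j\phi\|_\infty+|D^j\phi|_*\big)$. For time-dependent maps, $|\cdot|_*$ and $\|\cdot\|_r$ include the supremum over $t$.

\begin{lemma}\label{lem:calc}
We have $\|\phi\psi\|_r\le C\|\phi\|_r\|\psi\|_r$. If $\|\psi\|_r\le R$, then $\|\phi\circ(\id+\psi)\|_r\le C_R\|\phi\|_r$. The constants also depend on $r$ and the dimensions.
\end{lemma}
\begin{proof}
Let $\phi,\psi$ be scalar with $\|\phi\|_0,\|\psi\|_0\le1$. Let $c$ be convex, $4$-Lipschitz, and equal to $u^2$ on $[-2,2]$. Then $4\phi\psi=c(\phi+\psi)-c(\phi-\psi)$, so $|\phi\psi|_*\le12$ by Lemma~\ref{lem:convex} and \eqref{eq:rules}. Homogeneity gives the product bound for $r=0$. The composition bound for $r=0$ follows from \eqref{eq:rules}. The general case follows from the Leibniz and chain rules.
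\end{proof}

The next estimate replaces the Taylor expansions of smooth averaging.

\begin{proposition}\label{prop:key}
Let $H(y,t)$ be bounded, measurable and $T$-periodic in $t$, with $\av H\equiv0$ and $|H|_*\le B$. Let $z:[a,b]\to\R^n$ have a Lipschitz derivative, and put $V=\|\dot z(a)\|+\int_a^b\|\ddot z\|\,dt$. Then
\[
\Big\|\int_a^bH(z(t),t)\,dt-\Big[(\I H)(z(t),t)\Big]_{t=a}^{t=b}\Big\|\le\frac{T^2}4BV .
\]
\end{proposition}
\begin{proof}
Extend $z$ beyond $b$ with constant velocity. For $\delta>0$ and $s\ge a$, define
\[
h(s,t)=\delta^{-2}\int_0^\delta\!\!\int_0^\delta H(z(s+u+v),t)\,du\,dv .
\]
This function has zero mean in $t$ and is $C^2$ in $s$, with $\|\partial_sh\|\le BV$ and
\[
\partial_s^2h(s,t)=\delta^{-2}\big(H(z(s+2\delta),t)-2H(z(s+\delta),t)+H(z(s),t)\big).
\]
For $\sigma\ge a$, any finite sequence $y_j=z(\sigma+j\delta)$ satisfies $y_{j+1}-y_j=\int_0^\delta\dot z(\sigma+j\delta+u)\,du$, and therefore $[y]\le\delta V$. Writing $s=\sigma+j\delta$ with $\sigma\in[a,a+\delta)$ and summing over $j$, we obtain
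\begin{equation}\label{eq:var}
\int_a^b\|\partial_s^2h(s,t)\|\,ds\le\delta^{-2}\int_a^{a+\delta}B\delta V\,d\sigma=BV\qquad\text{for every }t.
\end{equation}
Let $h_1=\I h$ and $h_2=\I^2h$. The function $t\mapsto h_1(t,t)-\partial_sh_2(t,t)$ is Lipschitz, with derivative $h(t,t)-\partial_s^2h_2(t,t)$ a.e. Hence
\[
\int_a^bh(t,t)\,dt-\big[h_1(t,t)\big]_a^b=-\big[\partial_sh_2(t,t)\big]_a^b+\int_a^b\partial_s^2h_2(t,t)\,dt .
\]
By \eqref{eq:I}, the first term on the right has norm at most $2(T/4)^2BV=T^2BV/8$, and
\[
\sup_t\|\partial_s^2h_2(s,t)\|\le\frac T8\int_0^T\|\partial_s^2h(s,\theta)\|\,d\theta .
\]
By Fubini's theorem and \eqref{eq:var}, the second term also has norm at most $T^2BV/8$. Finally, $h(s,t)\to H(z(s),t)$ uniformly as $\delta\to0$.
\end{proof}

For system \eqref{eq:LL} we also need the oscillation of the Jacobian,
\[
\osc(\phi;y,r)=\operatorname*{ess\,sup}_{a,b\in B_r(y)}\|D\phi(a)-D\phi(b)\|.
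\]
Integral bounds of the following type are known for convex functions; compare \cite{CDM}.

\begin{lemma}\label{lem:osc}
If $\phi\in\DC(L)$, then $\int_{[-R,R]^n}\osc(\phi;y,r)\,dy\le CLr$ for all $r>0$, where $C$ depends only on $R$ and the dimensions.
\end{lemma}
\begin{proof}
It suffices to treat a convex $L$-Lipschitz function $c$. Let $\rho=2\sqrt n\,r$ and
\[
S(y)=\sum_{i=1}^n\big(c(y+\rho e_i)-2c(y)+c(y-\rho e_i)\big).
\]
Subtract from $c$ a supporting affine function at $y$, and call the result $\tilde c\ge0$. Then $\tilde c\le S(y)$ at the points $y\pm\rho e_i$. The same bound holds on their convex hull, which contains $B_{2r}(y)$. By convexity, $\|\nabla\tilde c\|\le S(y)/r$ a.e.\ on $B_r(y)$, so $\osc(c;y,r)\le2S(y)/r$. The integral of the $i$th term of $S$ over $y_i\in[-R,R]$ telescopes and is at most $2L\rho^2$. Thus $\int_{[-R,R]^n}S\le2nL\rho^2(2R)^{n-1}$.
\end{proof}

\section{Nonsmooth averaging theory}
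We use the following assumptions, with constants independent of $t$ and of $\e\in[0,\e_0]$.
\begin{itemize}
\item[\textbf{(H)}] $f$ is measurable in $(x,t)$ and $T$-periodic in $t$, $\|f\|\le M$, and $f(\cdot,t,\e)\in\DC(L)$.
\item[\textbf{(H$_k$)}] $f$ is $C^k$ in $x$, and $f,Df,\dots,D^kf$ all satisfy (H).
\item[\textbf{(E)}] $f=f_1(x,t)+\frac\e2f_2(x,t)+\Oh(\e^2)$ uniformly, where $f_2$ is bounded and Lipschitz in $x$.
\end{itemize}
Under (H) we set $K=6nL$, so that $|f|_*\le K$. We usually suppress the argument $\e$. The constants in $\Oh(\cdot)$ may depend on the data and on a fixed $\kappa>0$, but not on $\e$ or the initial condition.

\begin{remark}\label{rem:local}
The global form of these assumptions is only a convenience. The averaged fields and transformations at a point $z$ use $f$ only within distance $\Oh(\e)$ of $z$. For solutions that stay in a compact set, we may thus multiply $f$ by a smooth cutoff. We read the piecewise smoothness assumption (A4) of \cite{AES} as it is used there: $f$ is a continuous selection of finitely many maps that are smooth in $x$, with locally uniform bounds. After a cutoff, Proposition~\ref{prop:mix} then gives (H). Assumption (E) is the form in which \cite{AES} uses analyticity in $\e$.
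\end{remark}

\subsection{A derivative-free near-identity transformation}
Consider the equations
\begin{equation}\label{eq:W}
W=\I\big[f(z+\e W,\cdot)\big],\qquad U(z,t)=z+\e W(z,t),\qquad G(z)=\av{f(U(z,\cdot),\cdot)} .
\end{equation}
They are those of the Cesari--Hale method for finding periodic solutions \cite{Hale}, in which $G$ is the bifurcation function. We shall use $G$ as the averaged vector field. Let $W^{(0)}=0$ and $W^{(m+1)}=\I[f(z+\e W^{(m)},\cdot)]$, and define $U^{(m)}$ and $G^{(m)}$ from $W^{(m)}$ as in \eqref{eq:W}.

\begin{proposition}\label{prop:U}
Suppose that (H) holds and $\e KT\le1$. Then \eqref{eq:W} has a unique continuous $T$-periodic solution $W$, and
\[
\|W\|_\infty\le\tfrac14TM,\qquad|W|_*\le\tfrac13KT,\qquad|U|_*\le\tfrac43,\qquad|G|_*\le\tfrac43K .
\]
Each $U(\cdot,t)$ is a homeomorphism of $\R^n$ with a $\frac32$-Lipschitz inverse. Moreover, $U-U^{(m)}$ and $G-G^{(m)}$ are $\Oh(\e^{m+1})$ uniformly. In particular, $G=\av f+\Oh(\e)$.
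\end{proposition}
\begin{proof}
By \eqref{eq:I}, for each $z$ the iteration is a contraction in the supremum norm, with factor $\e KT/4\le1/4$, and its values are bounded by $TM/4$. This gives existence, uniqueness, and $\|W-W^{(m)}\|_\infty\le(\e KT/4)^mTM/4$. If $|W^{(m)}|_*\le KT/3$, then \eqref{eq:rules} yields
\[
|W^{(m+1)}|_*\le\tfrac14TK\big(1+\e|W^{(m)}|_*\big)\le\tfrac13KT .
\]
This bound passes to $W$ by lower semicontinuity, and \eqref{eq:rules} gives the bounds on $U$ and $G$. Finally, $\e W(\cdot,t)$ is $\frac13$-Lipschitz, so $U(\cdot,t)$ is invertible as stated.
\end{proof}

\subsection{Second-order averaging without transversality}
\begin{theorem}[Main theorem]\label{thm:main}
Suppose that (H) holds and $\e KT\le1$. Let $x$ be any solution of \eqref{eq:sys}, and let $z$ be the unique classical solution of
\begin{equation}\label{eq:avg}
\dot z=\e G(z),\qquad U(z(t_0),t_0)=x(t_0).
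\end{equation}
Then, for all $t\ge t_0$,
\begin{equation}\label{eq:main}
\|x(t)-U(z(t),t)\|\le3KT^2\e^2\,\|G(z(t_0))\|\,e^{2\e K(t-t_0)} .
\end{equation}
For $t-t_0\le\kappa/\e$ the error is therefore $\Oh(\e^2)$. It is $\Oh(\e^3)$ if $\av f=\Oh(\e)$ uniformly, as is the case when (E) holds and $\av{f_1}\equiv0$.
\end{theorem}
\begin{proof}
Let $H(y,t)=f(U(y,t),t)-G(y)$. Then $\av H=0$, $\I H=W$, and $|H|_*\le8K/3$. Put $\lambda=4\e K/3$. The velocity $\dot z$ is Lipschitz, with $\|\ddot z\|\le\lambda\|\dot z\|$ a.e. Gronwall's inequality gives
\[
\|\dot z(t_0)\|+\int_{t_0}^t\|\ddot z\|\,d\tau\le\e\|G(z(t_0))\|e^{\lambda(t-t_0)} .
\]
The curve $\tilde x(t)=U(z(t),t)$ satisfies the identity
\[
\tilde x(t)-\tilde x(t_0)-\e\int_{t_0}^tf(\tilde x(\tau),\tau)\,d\tau
=\e\Big(\big[(\I H)(z(\tau),\tau)\big]_{t_0}^t-\int_{t_0}^tH(z(\tau),\tau)\,d\tau\Big).
\]
By Proposition~\ref{prop:key}, the right side has norm at most $\rho e^{\lambda(t-t_0)}$, where $\rho=\frac23KT^2\e^2\|G(z(t_0))\|$. Hence $d=\|x-\tilde x\|$ satisfies
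\[
d(t)\le\rho e^{\lambda(t-t_0)}+\tfrac34\lambda\int_{t_0}^td(\tau)\,d\tau .
\]
The function $4\rho e^{\lambda(t-t_0)}$ satisfies the reverse inequality, so it dominates $d$. This implies \eqref{eq:main}. The last assertion follows from $G=\av f+\Oh(\e)$.
\end{proof}

The fixed point need not be computed, since one or two iterations give the same orders.

\begin{corollary}\label{cor:closed}
Suppose that (H) holds. Let $m=1$, or let $m=2$ and $\av f=\Oh(\e)$. If $\dot z=\e G^{(m)}(z)$ and $x(0)=U^{(m)}(z(0),0)$, then
\[
\|x(t)-U^{(m)}(z(t),t)\|=\Oh(\e^{m+1})\qquad\text{for }0\le t\le\kappa/\e .
\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:U} and Gronwall's inequality, $z$ differs from the solution of \eqref{eq:avg} by $\Oh(\e^{m+1})$. Now apply Theorem~\ref{thm:main}.
\end{proof}

For $m=1$ the averaged system is
\[
\dot z=\frac\e T\int_0^Tf\big(z+\e(\I f)(z,t),t\big)\,dt .
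\]
This is the second approximation of Bogoliubov and Mitropolsky \cite{BM}, before its Taylor expansion in $\e$. We next measure what is lost by expanding it.

\subsection{Accuracy of the L-Lie bracket system}
Assume (H) and (E). In \cite{AES}, system \eqref{eq:LL} is defined by
\[
g_1=\av{f_1},\qquad w(y,t)=\int_0^t\big(f_1(y,s)-g_1(y)\big)ds,\qquad
g_2=\av{f_2+[w,f_1]_{\rm L}+[w,g_1]_{\rm L}} .
\]
We only need the fact that $[a,b]_{\rm L}=Db\,a-Da\,b$ wherever $a$ and $b$ are differentiable. For a.e.\ $y$, the map $f_1(\cdot,t)$ is differentiable at $y$ for a.e.\ $t$. At such $y$ we may differentiate under the integrals, substitute $f_1=g_1+\partial_tw$, and integrate by parts in $t$. This gives
\begin{equation}\label{eq:g2}
\tfrac12g_2=\tfrac12\av{f_2}+\av{Df_1\,w}-D\bar w\,g_1\quad\text{a.e.},\qquad\bar w=\av w .
\end{equation}
Let $\gamma^s$ be the flow of $g_1$, and let $\Omega(y,r)=\frac1T\int_0^T\osc(f_1(\cdot,\theta);y,r)\,d\theta$.

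\begin{theorem}\label{thm:LL}
Suppose that (H) and (E) hold. There are constants $C,R$ such that, for small $\e$, every Filippov solution $\zeta$ of \eqref{eq:LL} with $\zeta(0)=x(0)=x_0$ satisfies
\[
\sup_{0\le t\le\kappa/\e}\|x(t)-\zeta(t)-\e w(\zeta(t),t)\|\le E_\e(x_0):=C\e^2+C\e\int_0^\kappa\Omega(\gamma^s(x_0),R\e)\,ds .
\]
For every compact $D\subset\R^n$ and $1\le p\le\infty$, we have $\|E_\e\|_{L^p(D)}=\Oh(\e^{1+1/p})$.
\end{theorem}
\begin{proof}
Since $g_1$ is Lipschitz and $g_2$ is essentially bounded, $\zeta(t)=\gamma^{\e t}(x_0)+\Oh(\e)$. Choose $R$ so that the open ball $B=B_{R\e}(\gamma^{\e t}(x_0))$ contains $\zeta(t)$ and all the points $\zeta(t)+\e w(\zeta(t),\theta)$. Put $y=\zeta+\e\bar w(\zeta)$.

Fix a time $t$ at which $\zeta$ and $y$ are differentiable and the Filippov inclusion holds. Write $\Omega_t=\Omega(\gamma^{\e t}(x_0),R\e)$. Let $P(\theta)$ and $Q$ be the mean values over $B$ of $Df_1(\cdot,\theta)$ and $D\bar w$. Almost everywhere on $B$,
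\begin{equation}\label{eq:PQ}
\|Df_1(\cdot,\theta)-P(\theta)\|\le\osc\big(f_1(\cdot,\theta);\gamma^{\e t}(x_0),R\e\big),\qquad D\bar w-Q=\Oh(\Omega_t).
\end{equation}
By \eqref{eq:g2}, the field $\frac12g_2$ is within $\Oh(\Omega_t)$ of the continuous field $\frac12\av{f_2}+\av{Pw}-Qg_1$ a.e.\ on $B$. Hence, with all fields evaluated at $\zeta(t)$,
\[
\dot\zeta=\e g_1+\e^2\big(\tfrac12\av{f_2}+\av{Pw}-Qg_1\big)+\Oh(\e^2\Omega_t).
\]
The map $a\mapsto\bar w(a)-Qa$ is $\Oh(\Omega_t)$-Lipschitz on $B$. Therefore $\dot y=\dot\zeta+\e Q\dot\zeta+\Oh(\e^2\Omega_t)$, that is,
\begin{equation}\label{eq:ydot}
\dot y=\e g_1+\e^2\big(\tfrac12\av{f_2}+\av{Pw}\big)+\Oh(\e^2\Omega_t+\e^3).
\end{equation}
On the other hand, $W=\I f_1+\Oh(\e)=w-\bar w+\Oh(\e)$, so
\begin{equation}\label{eq:Uy}
U(y,\theta)=\zeta+\e w(\zeta,\theta)+\Oh(\e^2).
\end{equation}
Using (E), \eqref{eq:Uy} and \eqref{eq:PQ}, we get
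\[
G(y)=g_1+\e\big(\tfrac12\av{f_2}+\av{Pw}\big)+\Oh(\e\Omega_t+\e^2).
\]
Comparison with \eqref{eq:ydot} shows that $\dot y=\e G(y)+\Oh(\e^2\Omega_t+\e^3)$ for a.e.\ $t$.

Let $z$ solve \eqref{eq:avg} with $t_0=0$. Since $w(\cdot,0)=0$, \eqref{eq:Uy} gives $y(0)=z(0)+\Oh(\e^2)$. Gronwall's inequality bounds $\|y-z\|$ by a multiple of $\e^2+\e^2\int_0^{\kappa/\e}\Omega_t\,dt$. Theorem~\ref{thm:main} and \eqref{eq:Uy} now give the first assertion.

The maps $\gamma^s$, $0\le s\le\kappa$, are uniformly bi-Lipschitz and send $D$ into a fixed cube. By Lemma~\ref{lem:osc} and Fubini's theorem, $\int_D\Omega(\gamma^s(x_0),R\e)\,dx_0=\Oh(\e)$. This proves the case $p=1$. The case $p=\infty$ holds because $\Omega$ is bounded, and H\"older's inequality gives the others.
\end{proof}

\subsection{Averaging of higher order}
For $k\ge1$ we use an iteration on the homological equation of the kind employed for smooth and analytic fields in \cite{CCMM,CLMV}. Starting from $W_0=0$, define
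\begin{equation}\label{eq:iter}
F_j=f(z+\e W_j,t),\qquad G_j=\av{F_j},\qquad N_j=F_j-G_j-\e\,DW_j\,G_j,\qquad W_{j+1}=\I N_j .
\end{equation}
Here $F_j,G_j$ are defined for $j\le k+1$, and $N_j$ for $j\le k$. All the $W_j$ and $N_j$ have zero mean. Only the $k$ classical derivatives of $f$ are used.

\begin{theorem}\label{thm:high}
Suppose that (H$_k$) holds for some $k\ge0$. For small $\e$, the map $U_{k+1}(\cdot,t)=\id+\e W_{k+1}(\cdot,t)$ is a bi-Lipschitz homeomorphism and $G_{k+1}$ is Lipschitz, uniformly in $\e$ and $t$. If $\dot z=\e G_{k+1}(z)$ and $x(0)=U_{k+1}(z(0),0)$, then
\[
\|x(t)-U_{k+1}(z(t),t)\|=\Oh(\e^{k+2})\qquad\text{for }0\le t\le\kappa/\e .
\]
\end{theorem}
\begin{proof}
The case $k=0$ is Corollary~\ref{cor:closed}, so let $k\ge1$. By Lemma~\ref{lem:convex}, $\|f\|_k=\Oh(1)$. With $N_{-1}=0$, we claim that
\begin{equation}\label{eq:N}
\|N_j-N_{j-1}\|_{k-j}=\Oh(\e^j),\qquad0\le j\le k .
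\end{equation}
This is clear for $j=0$. Let $1\le j\le k+1$ and assume \eqref{eq:N} for all smaller indices. Then $W_j$ and $W_{j-1}$ are bounded in $\|\cdot\|_{k+1-j}$, and their difference is $\Oh(\e^{j-1})$ in that norm. By Lemma~\ref{lem:calc}, $F_j$ and $G_j$ are bounded in the same norm. Apply that lemma to
\[
F_j-F_{j-1}=\e\int_0^1Df\big(z+\e(1-\sigma)W_{j-1}+\e\sigma W_j,\,t\big)\,d\sigma\;(W_j-W_{j-1}).
\]
It gives
\begin{equation}\label{eq:F}
\|F_j-F_{j-1}\|_r+\|G_j-G_{j-1}\|_r=\Oh(\e^j),\qquad r=\min\{k-1,\;k+1-j\}.
\end{equation}
If $j\le k$, then $r\ge k-j$, and \eqref{eq:N} follows from \eqref{eq:F} and the identity
\[
DW_j\,G_j-DW_{j-1}\,G_{j-1}=D(W_j-W_{j-1})\,G_j+DW_{j-1}\,(G_j-G_{j-1}).
\]
This proves the claim. It also proves \eqref{eq:F} for $j=k+1$, where $r=0$, and the bound $\|W_{k+1}\|_0+\|G_{k+1}\|_0=\Oh(1)$. The Lipschitz assertions follow. Moreover, the quantity $V$ of Proposition~\ref{prop:key} is $\Oh(\e)$ for $z$ on $[0,\kappa/\e]$.

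Write $W_{k+1}=W_k+\I(N_k-N_{k-1})$. The first term is $C^1$ in $z$, so the chain rule applies to it. To the second we apply Proposition~\ref{prop:key}, with $B=\Oh(\e^k)$. Evaluating all functions at $(z(\tau),\tau)$, we get
\[
\big[W_{k+1}\big]_0^t=\int_0^t\big(N_k+\e\,DW_k\,G_{k+1}\big)\,d\tau+\Oh(\e^{k+1}).
\]
Thus $\tilde x(t)=U_{k+1}(z(t),t)$ satisfies
\[
\tilde x(t)-\tilde x(0)-\e\int_0^tf(\tilde x(\tau),\tau)\,d\tau=\e\int_0^tS(z(\tau),\tau)\,d\tau+\Oh(\e^{k+2}),
\]
where
\[
S=(I+\e\,DW_k)(G_{k+1}-G_k)-(F_{k+1}-F_k).
\]
We have $\av S=0$, and $\|S\|_0=\Oh(\e^{k+1})$ by \eqref{eq:F}. Proposition~\ref{prop:key} and \eqref{eq:I} give $\int_0^tS\,d\tau=\Oh(\e^{k+1})$. Gronwall's inequality completes the proof.
\end{proof}

\subsection{Optimality of the orders}
Resonances are the classical obstruction to embedding a near-identity map in a flow: a periodic point of the time-one map of a flow cannot be isolated unless it is an equilibrium. We make this obstruction quantitative, in a way that needs no regularity of the flow.

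Write $x=e^r(\cos\vartheta,\sin\vartheta)\in\R^2$. Let $A$ be Lipschitz and supported in $[1,2]$. Fix a smooth $\chi\not\equiv0$ supported in $[3,4]$, with $0\le\chi\le1$. Regard both as functions of the angle, and consider
\begin{equation}\label{eq:res}
\dot\vartheta=\e\big(1+r\chi(\vartheta)\big),\qquad\dot r=\e A(\vartheta)\cos t\qquad(|r|\le\tfrac12).
\end{equation}
After a smooth cutoff in $r$, this is a system $\dot x=\e f_A(x,t)$ on $\R^2$ with $T=2\pi$. Put
\[
a(\e)=\Big|\int_1^2A(\eta)e^{i\eta/\e}\,d\eta\Big| .
\]
At the times $t\in2\pi\mathbb Z$, any periodic change of variables is a single homeomorphism, denoted by $\Phi$ below. Both $\Phi$ and the autonomous field $F$ may depend on $\e$ in any way.

\begin{theorem}\label{thm:low}
There is $\e_1>0$, depending only on $A$ and $\chi$, with the following property. Let $0<\e<\e_1$, let $F:\R^2\to\R^2$ be bounded and measurable, and let $\Phi$ be a homeomorphism of $\R^2$. Then there are a Filippov solution $z$ of $\dot z=F(z)$, with $\Phi(z(0))\in\{|r|\le\frac14\}$, and a time $t\in2\pi\mathbb Z\cap[0,2\pi/\e]$, such that the solution of \eqref{eq:res} with $x(0)=\Phi(z(0))$ satisfies
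\[
\|x(t)-\Phi(z(t))\|\ge a(\e)/4 .
\]
\end{theorem}
\begin{proof}
We may assume that $a=a(\e)>0$. Integration by parts gives $a=\Oh(\e)$, with the same bound for the integral over any subinterval. Choose $|\vartheta_*|\le\pi\e$ such that
\[
\int_1^2A(\eta)\cos\frac{\eta-\vartheta_0}\e\,d\eta=a\sin\frac{\vartheta_0-\vartheta_*}\e\qquad\text{for all }\vartheta_0 .
\]
Let $\mathcal R=\{|\vartheta-\vartheta_*|\le\pi\e/2,\ |r|\le1/4\}$, let $N=\lfloor1/\e\rfloor$, and let $\Pi$ be the time-$2\pi$ map of \eqref{eq:res}.

\emph{Step 1: one revolution.} Start at $(\vartheta_0,r_0)\in\mathcal R$. Until $\vartheta=3$ we have $\vartheta=\vartheta_0+\e t$. During this time $|r|\le1/3$, and $r$ changes to
\[
r_1=r_0+a\sin\big((\vartheta_0-\vartheta_*)/\e\big).
\]
Crossing $3\le\vartheta\le4$ takes the time $(1-\Theta(r_1))/\e$, where
\[
\Theta(r)=\int_3^4\frac{r\chi(\eta)}{1+r\chi(\eta)}\,d\eta .
\]
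On $|r|\le1/3$ the function $\Theta$ is Lipschitz, has the sign of $r$, and satisfies $|\Theta|\le1/2$. Afterwards $r=r_1$ and $\vartheta=\vartheta_0+\e t+\Theta(r_1)$, up to the time $2\pi N$. In the chart $|\vartheta|<\pi$, therefore,
\begin{equation}\label{eq:disp}
\Pi^N(\vartheta_0,r_0)-(\vartheta_0,r_0)=\Big(\Theta(r_0)+\Oh(\e),\ a\sin\frac{\vartheta_0-\vartheta_*}\e\Big).
\end{equation}

\emph{Step 2: continuous flows.} Suppose that a continuous flow $\psi^t$ on $\R^2$ satisfies
\begin{equation}\label{eq:contra}
\|\psi^{2\pi m}(p)-\Pi^m(p)\|\le a/4\qquad\text{for all }p\in\mathcal R,\ 0\le m\le N .
\end{equation}
The derivative of the chart has norm at most $2$ on $\|x\|\ge1/2$. So, in the chart, the displacement of $\psi^{2\pi N}$ differs from \eqref{eq:disp} by at most $a/2$. For small $\e$, its first component has strictly opposite signs on the sides $r=\pm1/4$ of $\mathcal R$. Its second component has strictly opposite signs on the other two sides. Hence $\psi^{2\pi N}$ has no fixed point on $\partial\mathcal R$, and by the Poincar\'e--Miranda theorem it has a fixed point $p\in\mathcal R$.

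Every point of the orbit $\{\psi^t(p)\}$ is fixed by $\psi^{2\pi N}$. This orbit is connected and avoids $\partial\mathcal R$, so it lies in $\mathcal R$. But for $m=\lfloor N/10\rfloor$ the point $\Pi^m(p)$ has angle $\pi/5+\Oh(\e)$. This contradicts \eqref{eq:contra} for small $\e$.

\emph{Step 3: measurable fields.} Mollify $F$, and conjugate the resulting flows by $\Phi$. By Step 2, each of them violates \eqref{eq:contra} at some pair $(p_\nu,m_\nu)$. Along a subsequence, $m_\nu$ is constant, $p_\nu$ converges in $\mathcal R$, and the trajectories from $\Phi^{-1}(p_\nu)$ converge to a Filippov solution. Passing to the limit proves the theorem.
\end{proof}

\begin{corollary}\label{cor:sharp}
In the sense of Theorem~\ref{thm:low}, the following hold.
\begin{enumerate}
\item[(i)] For each $k\ge0$ there is a piecewise $C^\infty$ field satisfying (H$_k$) and (E) for which every averaged system has error at least $c\,\e^{k+2}$ for all small $\e$, with $c>0$.
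\item[(ii)] For each positive function $\delta(\e)\to0$ there is a $C^1$, hence L-smooth, field for which no averaged system has error $\Oh(\e\,\delta(\e))$.
\item[(iii)] There is a field satisfying (H) and $\av f=\Oh(\e)$ for which every averaged system has error at least $c\,\e^3$ for all small $\e$, with $c>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take $A(\eta)=\max(\eta-1,0)^{k+1}\sigma(\eta)$, where $\sigma$ is smooth, equals $1$ near $1$, and vanishes for $\eta\ge3/2$. Proposition~\ref{prop:mix} gives (H$_k$). Integration by parts gives $a(\e)=(k+1)!\,\e^{k+2}+\Oh(\e^{k+3})$.

(ii) Consider the Banach space of $C^1$ functions supported in $[1,2]$. On it, the functional $A\mapsto\int A(\eta)e^{i\eta/\e}d\eta$ has norm at least $c\e$, as one sees by taking $\e\cos(\eta/\e)$ times a fixed bump function. The uniform boundedness principle gives an $A$ with $\limsup_{\e\to0}a(\e)/(\e\delta(\e))=\infty$.

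(iii) With $A$ from (i) for $k=0$, take $f(x,t,\e)=\e f_A(x/\e,t)$ and $f(x,t,0)=0$. This scaling preserves $\DC(L)$ and multiplies all errors by $\e$.
\end{proof}

The field in (iii) does not satisfy (E). We leave open whether $\e^3$ remains optimal when (E) is also imposed.

\subsection{Summary of averaging systems}
Table~\ref{tab} lists the errors relative to the true solution for $t=\Oh(1/\e)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|l|}
\hline
System & Assumptions & Error & Upper bound & Sharpness\\\hline
$\dot z=\e G(z)$ & (H) & $\e^2$ & Theorem~\ref{thm:main} & Corollary~\ref{cor:sharp}(i)\\
$\dot z=\e G(z)$ & (H), $\av f=\Oh(\e)$ & $\e^3$ & Theorem~\ref{thm:main} & Corollary~\ref{cor:sharp}(iii)\\
$\dot z=\e G_{k+1}(z)$ & (H$_k$) & $\e^{k+2}$ & Theorem~\ref{thm:high} & Corollary~\ref{cor:sharp}(i)\\
System \eqref{eq:LL} & (H), (E) & $\e^{1+1/p}$ in $L^p$ & Theorem~\ref{thm:LL} & Section~\ref{sec:ex}\\\hline
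\end{tabular}
\caption{Orders of nonsmooth averaging.}\label{tab}
\end{table}

\subsection{An example with a transversal kink}\label{sec:ex}
Consider, with a cutoff far from the origin,
\[
\dot x=\e\big(J(x)\cos t+\sin t\big),\qquad J(x)=x+\max(x,0).
\]
Here $g_1=0$ and $g_2=-J'\in\{-1,-2\}$, so assumptions (A2)--(A6) of \cite{AES} hold. Let $-\e/4\le x_0\le0$ and $0\le t\le1/(2\e)$. The Filippov solution of \eqref{eq:LL} is $\zeta(t)=x_0-\e^2t/2$.

The solution $z$ of \eqref{eq:avg} remains $\Oh(\e)$, and for such $z$ we have $U(z,t)=z-\e\cos t+\Oh(\e^2)$. Integration by parts gives
\[
G(z)=\av{J(z-\e\cos t)\cos t}+\Oh(\e^2)=-\e\av{J'(z-\e\cos t)\sin^2t}+\Oh(\e^2).
\]
The last average is at most $1$, and it is at least $3/4$ when $z\ge0$. Since $z(0)=x_0+\e+\Oh(\e^2)$, the solution $z$ stays positive for small $\e$. Thus $z(t)-z(0)\le-\frac34\e^2t+\Oh(\e^2)$. At times $t\in2\pi\mathbb Z$ we have $w(\cdot,t)=0$, and Theorem~\ref{thm:main} gives $x(t)-x_0=z(t)-z(0)+\Oh(\e^2)$. At the last such time in the interval,
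\[
\zeta(t)+\e w(\zeta(t),t)-x(t)\ge\e/8-\Oh(\e^2).
\]
This holds for $x_0=0$, and on an interval of initial values of length $\e/4$. Hence the exponent $1+1/p$ in Theorem~\ref{thm:LL} is sharp for every $p$. For the same initial values, \eqref{eq:avg} has error $\Oh(\e^3)$.

\section{Nonsmooth control-affine extremum seeking systems}
Consider the scalar ESC law
\begin{equation}\label{eq:esc}
\frac{dx}{dt}=\sqrt\omega\,\big(\beta_1(J(x))\cos\omega t+\beta_2(J(x))\sin\omega t\big)
\end{equation}
on an open interval $X$, under the following assumptions.
\begin{itemize}
\item[\textbf{(B1)}] $J$ is semiconvex: $J(x)+\mu x^2/2$ is convex on $X$ for some $\mu\ge0$.
\item[\textbf{(B2)}] $\beta=(\beta_1,\beta_2)$ is $C^2$ near $J(X)$, and $\Lambda:=\beta_1'\beta_2-\beta_1\beta_2'>0$ there.
\end{itemize}
Assumption (B2) covers the three laws of \cite{AES}. The first two are $\beta(u)=(u,1)$ and $\beta(u)=(\sin u,\cos u)$. The third, on $u>0$, has the form $\rho(u)(\sin\psi(u),\cos\psi(u))$ with $\rho,\psi'>0$.

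With $\tau=\omega t$ and $\e=\omega^{-1/2}$, system \eqref{eq:esc} has the form \eqref{eq:sys} with $\av f=0$. Fix compact intervals $D\subset\operatorname{int}D'\subset D'\subset X$, and cut off $f$ outside a neighborhood of $D'$. Then (H) holds. A bounded interval of $t$ corresponds to $\tau=\Oh(1/\e^2)$, and the extra power of $\e$ in Theorem~\ref{thm:main} allows us to cover it.

\begin{theorem}\label{thm:esc}
Suppose that (B1) and (B2) hold. Let $x$ solve \eqref{eq:esc}, and let $dz/dt=\sqrt\omega\,G(z)$ with $U(z(0),0)=x(0)$. If $z(t)\in D$ for $0\le t\le\kappa$, then, for large $\omega$,
\[
\sup_{0\le t\le\kappa}|x(t)-U(z(t),\omega t)|=\Oh(1/\omega).
\]
\end{theorem}
\begin{proof}
We work with the cut-off system in the time $\tau$. We first show that
\begin{equation}\label{eq:osl}
G'(z)\le C\e\qquad\text{for a.e. }z\in D'.
\end{equation}
Each $U(\cdot,\tau)$ is bi-Lipschitz. By Fubini's theorem, for a.e.\ $z$ the derivative $J'(z)$ exists, and $\partial_zU(z,\tau)$ and $J'(U(z,\tau))$ exist for a.e.\ $\tau$. Fix such a $z$. Put $v=(\cos\tau,\sin\tau)$ and $\beta^\perp=(-\beta_2,\beta_1)$, and evaluate $\beta,\beta',\Lambda$ at $J(z)$. Since $\partial_zU=1+\Oh(\e)$, dominated convergence gives
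\[
G'(z)=\av{J'(U)\,\beta'\cdot v}+\Oh(\e).
\]
By \eqref{eq:W}, $\partial_\tau W=\beta\cdot v+\Oh(\e)$ and $W=\beta^\perp\cdot v+\Oh(\e)$. Assumption (B2) implies $\beta\ne0$. Expanding $\beta'$ in the orthogonal basis $\beta,\beta^\perp$, we get
\[
G'(z)=\frac{\beta'\cdot\beta}{\|\beta\|^2}\av{J'(U)\,\partial_\tau W}-\frac\Lambda{\|\beta\|^2}\av{J'(U)\,W}+\Oh(\e).
\]
The first average equals $\e^{-1}\av{\partial_\tau J(U)}=0$. For the second, $\av W=0$ and (B1) give
\[
\av{J'(U)\,W}=\av{(J'(z+\e W)-J'(z))\,W}\ge-\mu\e\av{W^2}.
\]
This proves \eqref{eq:osl}.

Let $y(\tau)=U(\cdot,\tau)^{-1}(x(\tau))$, $\tau_j=j/\e$, and $d_j=|y(\tau_j)-z(\tau_j)|$, so that $d_0=0$. Let $z_j$ solve $dz_j/d\tau=\e G(z_j)$ with $z_j(\tau_j)=y(\tau_j)$. On $[\tau_j,\tau_{j+1}]$, Theorem~\ref{thm:main} gives $|y-z_j|\le C\e^3$. As long as $d_j$ is small, $z_j$ and $z$ stay in $D'$ on this interval, and \eqref{eq:osl} gives $|z_j-z|\le e^{C\e}d_j$. Hence
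\[
d_{j+1}\le\sup_{[\tau_j,\tau_{j+1}]}|y-z|\le e^{C\e}d_j+C\e^3 .
\]
There are $\Oh(1/\e)$ such intervals, so induction gives $|y-z|=\Oh(\e^2)$ for $\tau\le\kappa/\e^2$. Since $U(\cdot,\tau)$ is Lipschitz, the estimate follows. It also keeps $x$ in $D'$, so the cutoff has no effect.
\end{proof}

The theorem allows the trajectory to cross kinks or to come to rest at a nonsmooth minimizer. The example of Section~\ref{sec:ex} satisfies (B1) and (B2). For it, the generalized gradient flow has an error of order at least $\omega^{-1/2}$, even after the oscillatory correction is added.

\section{Conclusion}
Delta-convex fields, and in particular continuous piecewise smooth fields, admit second-order averaging with no hypothesis on the averaged dynamics. Each further delta-convex derivative adds one order, and a resonance shows that no autonomous approximation can add more. Expanding the averaged field into L-Lie brackets keeps second-order accuracy in the mean, but can lose one order for solutions that stay close to a kink.

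\appendix
\section{Proof of Proposition~\ref{prop:mix}}\label{app}
We may assume that $\phi$ is scalar. The Hessian of $\sqrt{1+\|x\|^2}$ is uniformly positive definite on bounded sets. Hence some multiple $c$ of this function makes all the functions $c\pm\phi_i$ convex. Then
\[
2c+|\phi_i-\phi_j|=\max\{2c+\phi_i-\phi_j,\ 2c-\phi_i+\phi_j\}
\]
is convex, and so is $\Psi=c+\sum_{i<j}\big(2c+|\phi_i-\phi_j|\big)$. The Lipschitz constant of $\Psi$ depends only on the stated data.

We show that $\Psi+\phi$ is convex. Restrict all functions to a line, and write $\Delta_h^2u(s)=u(s+h)-2u(s)+u(s-h)$. For each $s$ there are indices $i,j$ and a sequence $h\downarrow0$ along which $\phi(s+h)=\phi_i(s+h)$ and $\phi(s-h)=\phi_j(s-h)$. By continuity, $\phi_i(s)=\phi_j(s)=\phi(s)$. Along this sequence,
\[
\Delta_h^2\phi(s)=\Delta_h^2\phi_i(s)+(\phi_j-\phi_i)(s-h)\ge\Delta_h^2\phi_i(s)-\Delta_h^2|\phi_i-\phi_j|(s).
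\]
Since $\Psi+\phi_i-|\phi_i-\phi_j|$ is convex, we get $\Delta_h^2(\Psi+\phi)(s)\ge0$. If $\Psi+\phi$ were not convex, then after subtracting an affine function it would vanish at the ends of some interval and have a positive maximum inside. At the leftmost maximum point, all second differences with small $h$ would be negative, a contradiction.

The convex function $\Psi+\phi$ equals $\Psi$ outside a ball, so it has the same Lipschitz bound. Thus $\phi=(\Psi+\phi)-\Psi\in\DC(L)$.

For the last assertion, the finitely many closed sets $\{\phi=\phi_i\}$ cover $\R^n$, so the union of their interiors is dense. On that union, $D^j\phi(x)\in\{D^j\phi_1(x),\dots,D^j\phi_q(x)\}$ for $j\le k$. By continuity this holds everywhere, and the first part applies to $D^j\phi$.\qed

\end{document}
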